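# INERTIAL METHODS WITH SELECTION TECHNIQUES FOR INFINITE FAMILIES OF SMOOTH CONVEX CONSTRAINTS: KOLMOGOROV WIDTHS DETERMINE THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

A selection technique uses only the most violated member of a family of constraints. We determine how fast a deterministic method can minimize the largest violation from this information, for convex constraints with uniformly Lipschitz gradients on an infinite-dimensional Hilbert space. The family may be infinite. We assume bounds on the Kolmogorov widths of the set of constraint gradients at each point of a ball. For every sequence of such bounds, we prove upper and lower estimates that agree up to absolute constants. Only selections are counted, not arithmetic. The main tool is an inertial method of inscribed ellipsoids. For one-parameter families whose gradients are bounded and Lipschitz in the parameter, the optimal error after $N$ selections has order $N^{-5/4}$. As an application, we obtain a strongly convergent hybrid method, with an explicit rate, for the consistent multiple-sets split feasibility problem.

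**Keywords:** selection technique, inertial method, Kolmogorov width, semi-infinite programming, oracle complexity, multiple-sets split feasibility problem.

**MSC2020:** 90C25, 90C34, 90C60, 47J25, 41A46.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space and $\{f_i\}_{i\in\Lambda}$ is a finite or infinite family of convex functions on $\mathcal H$ with $L$-Lipschitz gradients. We consider the problem

$$\text{minimize } f(x):=\max_{i\in\Lambda}f_i(x)\quad\text{over } x\in\mathcal H. \tag{1}$$

We assume that the maximum is always attained and that $f$ has a minimizer within distance $R$ of a given point $x_0$. Problem (1) includes consistent systems of smooth convex inequalities, after adding the zero function to the family. It also includes the multiple-sets split feasibility problem (MSSFP) [2]. A *selection*, or *call*, at $y$ returns a maximizing index $i$, the value $f_i(y)$ and the gradient $\nabla f_i(y)$.

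Yao et al. [18] used selection techniques for split common fixed point problems. Mouktonglang and Suparatulatorn [10] combined them with the hybrid projection of Nakajo and Takahashi [11], and added inertia in order to gain speed. They give no rate. This raises the question of how much speed is available to a method that sees only the selected constraint.

Three answers are classical [12, 13, 14]. For one function, inertia gives the error $O(LR^2/N^2)$ after $N$ calls. For an arbitrary family with gradients bounded by $G$, the optimal order is $GR/\sqrt N$. In dimension $m$, cutting planes reach accuracy $\varepsilon$ with $O(m\log(2+GR/\varepsilon))$ calls. Rodomanov and Nesterov [15] combine subgradient and ellipsoid steps, and Gladin [4] adapts cutting planes to low-dimensional gradient structure.

More recently, Zhang and Sra [19] and Lin and Zhang [9] studied functions with $m$ unknown smooth pieces. Under quadratic growth with modulus $\mu$, the bound in [9] is $O(m\sqrt{L/\mu}\log(1/\varepsilon))$. Carmon et al. [1] treat finite families in which the method chooses the index. These bounds grow with the number of pieces.

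Here we measure a family by its widths. Let $d_0\ge d_1\ge\dots\ge0$.

**(W)** For every $y$ with $\|y-x_0\|\le65R$ and every $k\ge0$, the set $\{\nabla f_i(y):i\in\Lambda\}$ lies within distance $d_k$ of some subspace of dimension at most $k$.

The subspaces are unknown and may vary with $y$. Define

$$\Delta_N=\min_{0\le m\le N}\Big\{\frac{mLR^2}{N^2}+\frac{Rd_m}{\sqrt N}\Big\}+\frac{R\beta_N}{\sqrt N},\qquad \beta_N=\max_{1\le n\le N}\big(9^{-N}d_0d_1\cdots d_{n-1}\big)^{1/n}. \tag{2}$$

Our main result, Theorem 3.2, states that under (W) the error $O(\Delta_N)$ can be reached with $O(N)$ calls. If $\dim\mathcal H=\infty$, no deterministic method with $N$ calls guarantees less than $\Delta_N/51$. All constants are absolute, and none is optimized. Formula (2) contains the three classical orders and describes the range between them. It also gives the exact exponents for semi-infinite families with Hölder dependence on the parameter (Corollary 3.1).

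The method draws on the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [17] and on the inertial schemes of Nesterov [13] and Güler [5]. The ellipsoid is penalized by a Gaussian relative entropy, as in confidence-weighted learning [3]. Separating smooth from nonsmooth directions is the theme of $\mathcal{VU}$-theory [8]. What we add is that the widths bound the effective number of active cuts, and that one potential pays for all cuts across all inertial steps. Each step solves a finite-dimensional convex program, which we assume is done exactly.

## 2. Preliminaries

In this section, $f:\mathcal H\to\mathbb R$ is any continuous convex function. For $\lambda>0$, put

$$m(\lambda)=\#\{k\ge0:d_k>\lambda\},\qquad \eta(\lambda)=\sum_{j\ge0}m(2^j\lambda).$$

Thus $d_{m(\lambda)}\le\lambda$ whenever $m(\lambda)$ is finite.

**Definition 2.1.** *The function $f$ is $(L,d)$-smooth at $y$ if, for each $k\ge0$, there is a subspace $X_k$ with $\dim X_k\le k$ such that*

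$$f(y+h)\le f(y)+d_k\|h\|+\tfrac L2\|h\|^2\quad\text{for all } h\perp X_k.$$

Under (W), the function in (1) is $(L,d)$-smooth at every point of the ball, by the descent inequality for each $f_i$.

A *cut* is a continuous affine function $\ell\le f$. Its gradient is denoted by $g_\ell$. If $f$ is $(L,d)$-smooth at $y$, then

$$\operatorname{dist}(g_\ell,X_k)\le d_k+\sqrt{2L\,(f(y)-\ell(y))}. \tag{3}$$

To see this, use $\ell(y+h)\le f(y+h)$ with $h$ along the component of $g_\ell$ orthogonal to $X_k$, and optimize $\|h\|$.

Let $P$ be the orthogonal projection of $\mathcal H\times\mathbb R$ onto $\mathcal H\times\{0\}$, and put $n_\ell=(g_\ell,-1)$. The letter $\Sigma$ denotes a positive definite operator on $\mathcal H\times\mathbb R$ such that $\Sigma-I$ has finite rank. Set

$$B(\Sigma)=\tfrac12\operatorname{tr}\big(P(\Sigma-I)\big)-\tfrac12\log\det\Sigma .$$

**Definition 2.2.** *Given a finite nonempty set $\mathcal L$ of cuts, $w\in\mathcal H$ and $\alpha,\tau>0$, the centering problem is*

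$$\Phi=\min_{y,t,\Sigma}\Big\{\alpha t+\frac{\|y-w\|^2}{2\tau^2}+B(\Sigma):\ \ell(y)+\tau\|\Sigma^{1/2}n_\ell\|\le t\ \text{ for all }\ell\in\mathcal L\Big\}. \tag{4}$$

The constraints say that an ellipsoid centered at $(y,t)$ lies above all the cuts. The problem is convex in $(y,t,\Sigma^{1/2})$. The next proof reduces it to the span of the gradients $g_\ell$.

**Lemma 2.1.** *Problem (4) has a unique solution $(y,t,\Sigma)$. Put $S=\Sigma^{1/2}$, $W=SPS$, $s_\ell=t-\ell(y)$ and $e_\ell=Sn_\ell/\|Sn_\ell\|$.*

*(a) For each $\ell\in\mathcal L$, we have $\Phi\ge\alpha\ell(w)-\frac12\alpha^2\tau^2\|g_\ell\|^2+1+\log(\alpha\tau)$.*

*(b) There are $\pi_\ell\ge0$, vanishing unless $s_\ell=\tau\|Sn_\ell\|$, such that, with $\omega_\ell=\pi_\ell s_\ell$,*

$$\sum\pi_\ell=\alpha,\qquad \sum\pi_\ell g_\ell=\frac{w-y}{\tau^2},\qquad W+\sum\omega_\ell\,e_\ell\otimes e_\ell=I. \tag{5}$$

*Put $\bar\ell=\alpha^{-1}\sum\pi_\ell\,\ell$ and $\nu=\sum\omega_\ell=\alpha(t-\bar\ell(y))$. Then $\bar\ell$ is a cut and $0\le\nu\le|\mathcal L|$.*

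*(c) If $(y',t',\Sigma')$ satisfies the constraints with $\tau'>0$ in place of $\tau$, then*

$$B(\Sigma')\ge B(\Sigma)+\nu-\frac{\alpha\tau}{\tau'}\big(t'-\bar\ell(y')\big).$$

*(d) Adding a cut $\ell$ with $\ell(y)\ge t$ increases $\Phi$ by at least $1/10$.*

*Proof.* Fix $\ell\in\mathcal L$. For a feasible triple, let $\sigma=\|\Sigma^{1/2}n_\ell\|$ and let $\Sigma_0$ be the compression of $\Sigma$ to $\mathcal H$. The shear that fixes $\mathcal H$ and sends $(0,-1)$ to $n_\ell$ has determinant one. Hence Fischer's determinant inequality gives $\det\Sigma\le\sigma^2\det\Sigma_0$. The objective is therefore at least

$$\Big[\alpha\ell(y)+\frac{\|y-w\|^2}{2\tau^2}\Big]+\big[\alpha\tau\sigma-\log\sigma\big]+\tfrac12\operatorname{tr}(\Sigma_0-I-\log\Sigma_0).$$

Minimizing each term gives (a).

Let $E$ be the span of the gradients of the cuts in $\mathcal L$. Restrict (4), for the moment, to $y\in w+E$ and to operators equal to $I$ on $E^\perp\times\{0\}$. On a sublevel set, the last display bounds $y$, $\sigma$ and $\Sigma_0$. Consequently $\Sigma$ and $t$ are bounded, and $\det\Sigma$ is bounded away from zero. So the restricted problem has a minimizer.

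Increasing $t$ strictly relaxes every constraint, so Lagrange multipliers $\pi_\ell$ exist. Stationarity in $t$ and $y$ gives the first two equations of (5). Stationarity in $\Sigma$ reads

$$P-\Sigma^{-1}+\sum\pi_\ell\,\tau\,\frac{n_\ell\otimes n_\ell}{\|Sn_\ell\|}=0,$$

and this also holds on $E^\perp\times\{0\}$. Multiplying by $S$ on both sides gives the third equation. As $W\succeq0$, each $\omega_\ell\le1$. Thus the restricted minimizer satisfies (b).

Now take any triple as in (c), and write $\Sigma'=SM^2S$ with $M\succ0$. Then

$$B(\Sigma')-B(\Sigma)=\tfrac12\operatorname{tr}\big(W(M^2-I)\big)-\operatorname{tr}\log M .$$

We have $\frac12(M^2-I)\succeq M-I\succeq\log M$. For a unit vector $e$, we also have $\langle Me,e\rangle\le\|Me\|$ and, by Jensen's inequality, $\langle(\log M)e,e\rangle\le\log\|Me\|$. Substituting for $W$ from (5), we get the two estimates

$$B(\Sigma')-B(\Sigma)\ge\operatorname{tr}(M-I-\log M)+\sum\omega_\ell\,(1-\|Me_\ell\|), \tag{6}$$

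$$B(\Sigma')-B(\Sigma)\ge-\sum\omega_\ell\log\|Me_\ell\|. \tag{7}$$

When $\pi_\ell>0$, the constraint on the new triple reads

$$\|Me_\ell\|\le\frac{\tau}{\tau'}\cdot\frac{t'-\ell(y')}{s_\ell}. \tag{8}$$

Inequalities (6) and (8) prove (c).

Next let $\tau'=\tau$. Write $(y'-y,t'-t)=\tau S\xi$ and $\xi_\ell=\langle e_\ell,\xi\rangle$. Then (8) becomes $\|Me_\ell\|\le1-\xi_\ell$. By (5), the objective at the new triple exceeds that at $(y,t,\Sigma)$ by

$$\Gamma=\tfrac12\langle W\xi,\xi\rangle-\sum\omega_\ell\xi_\ell+B(\Sigma')-B(\Sigma).$$

Note that $-u-\log(1-u)\ge u^2/(2+2|u|)$ for $u<1$, and that $\langle W\xi,\xi\rangle+\sum\omega_\ell\xi_\ell^2=\|\xi\|^2$. Hence (6) and (7) give, respectively,

$$\Gamma\ge\operatorname{tr}(M-I-\log M),\qquad \Gamma\ge\frac{\|\xi\|^2}{2(1+\|\xi\|)}. \tag{9}$$

So the restricted minimizer is the unique solution of (4).

Finally, suppose that the new triple also satisfies the constraint of a cut $\ell$ with $\ell(y)\ge t$. Then $\langle Sn_\ell,\xi\rangle+\|MSn_\ell\|\le0$. Thus either $\|\xi\|\ge0.6$ or $M$ has an eigenvalue below $0.6$. In both cases (9) gives $\Gamma>1/10$, which proves (d). □

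The number $\nu$ is the effective number of active cuts. The widths control it as soon as the center lies in the epigraph of $f$.

**Lemma 2.2.** *In Lemma 2.1, suppose that $f(y)\le t$ and that $f$ is $(L,d)$-smooth at $y$. Then, for every $\mu>0$,*

$$\nu\le m(\mu)+1+2\alpha\tau\mu+4L\alpha\tau^2 .$$

*Proof.* We may assume that $m=m(\mu)$ is finite. The subspace $Y=S^{-1}(X_m^\perp\times\{0\})$ has codimension at most $m+1$. By (5),

$$\sum\omega_\ell\|P_{Y^\perp}e_\ell\|^2=\operatorname{tr}\big(P_{Y^\perp}(I-W)\big)\le m+1 .$$

If $\xi\in Y$ is a unit vector, then $S\xi\in X_m^\perp\times\{0\}$, so $\|S\xi\|^2=\langle W\xi,\xi\rangle\le1$. Let $\pi_\ell>0$. Since $f(y)-\ell(y)\le s_\ell$, inequality (3) gives

$$|\langle e_\ell,\xi\rangle|=\frac{\tau}{s_\ell}|\langle n_\ell,S\xi\rangle|\le\frac{\tau}{s_\ell}\big(\mu+\sqrt{2Ls_\ell}\big).$$

Therefore

$$\|P_Ye_\ell\|^2\le\min\Big\{1,\ \frac{2\tau^2\mu^2}{s_\ell^2}+\frac{4L\tau^2}{s_\ell}\Big\}\le\frac{2\tau\mu+4L\tau^2}{s_\ell}.$$

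Multiply by $\omega_\ell=\pi_\ell s_\ell$, sum over $\ell$, and add the first estimate. □

**Lemma 2.3.** *If $f$ is $(L,d)$-smooth at $z$, then, for every $\mathcal L$ and every $\lambda>0$,*

$$\Phi\le\alpha f(z)+\frac{\|z-w\|^2}{2\tau^2}+2\alpha\tau\lambda+L\alpha\tau^2+6\eta(\lambda)+1+\log(\alpha\tau).$$

*Proof.* We may assume that $\eta(\lambda)$ is finite. Let $X_k$ be the subspaces at $z$, and put $m_j=m(2^j\lambda)$. For $j\ge0$, let $Y_j$ be the sum of the spaces $X_{2^i}$ with $i\ge0$ and $2^i<2m_j$. The spaces $Y_j$ decrease, they are eventually zero, and $\dim Y_j\le4m_j$. For a cut $\ell$, put $s=f(z)-\ell(z)$. By (3),

$$\operatorname{dist}(g_\ell,Y_j)\le2^j\lambda+\sqrt{2Ls}.$$

Put $Y_{-1}=\mathcal H$, and let $T$ act as multiplication by $4^{-j}$ on $Y_{j-1}\ominus Y_j$ for $j\ge0$. Then $0\prec T\preceq I$ and

$$-\log\det T=\log4\sum_{j\ge0}\dim Y_j\le6\eta(\lambda).$$

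Moreover,

$$\tau\|Tg_\ell\|\le\tau\sum_{j\ge0}4^{-j}\big(2^j\lambda+\sqrt{2Ls}\big)=2\tau\lambda+\tfrac43\tau\sqrt{2Ls}\le2\tau\lambda+s+L\tau^2 .$$

So the triple given by $y=z$, $t=f(z)+2\tau\lambda+L\tau^2+1/\alpha$ and $\Sigma^{1/2}=T\oplus(\alpha\tau)^{-1}$ is feasible. It satisfies $B(\Sigma)\le6\eta(\lambda)+\log(\alpha\tau)$, and the estimate follows. □

## 3. Main result

The following method applies to a continuous convex function $f$ that has a minimizer. A call at $y$ need only return $f(y)$ and a subgradient $g$, and hence the cut $f(y)+\langle g,\cdot-y\rangle$. The selected index is not used.

**Algorithm 3.1**

**Initialization:** Take $x_0\in\mathcal H$, $L\ge0$, $R,\varepsilon>0$ and $N\in\mathbb N$. Make a call at $x_0$. Let $\mathcal L$ consist of the resulting cut, and let $g_0$ be its gradient. Let $J\ge0$ be the least integer with $2^J\ge R\|g_0\|/\varepsilon$. Put

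$$\rho=\frac R{\sqrt N},\qquad K=1+\Big\lfloor\frac{LR^2}{\varepsilon N}\Big\rfloor,\qquad a=\frac N{\varepsilon K^2},$$

$$(a_1,\dots,a_{J+K})=(2^{-J}a,\dots,2^{-1}a,\ a,2a,3a,\dots,Ka).$$

Set $\alpha_0=0$, $\alpha_k=a_1+\dots+a_k$, $\tau_k=\rho a_k/\alpha_k$, $y_0=w_1=x_0$ and $k=1$.

**Iterative Steps:** Stage $k$ consists of the following.

**Step 1.** Solve (4) with the data $\mathcal L,w_k,\alpha_k,\tau_k$, obtaining $y$, $t$ and $\nu$.

**Step 2.** Make a call at $y$. If $f(y)>t$, add the new cut to $\mathcal L$ and go back to **Step 1**. This is a *null step*.

**Step 3.** Otherwise accept $y_k=y$, $t_k=t$ and $\nu_k=\nu$. If $\nu_1+\dots+\nu_k>25N$, stop with failure. If not, and $k=J+K$, return $y_k$.

**Step 4.** Compute

$$w_{k+1}=y_k+\theta_k(y_k-y_{k-1}),\qquad \theta_k=\frac{a_{k+1}\alpha_{k-1}}{a_k\alpha_{k+1}},$$

and begin stage $k+1$ with the same $\mathcal L$.

The run also stops with failure if it would need more than $2000N$ calls.

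**Lemma 3.1.** *Let $p$ be a minimizer of $f$. Any point $y$ returned by Algorithm 3.1 satisfies $\|y-p\|^2\le\|x_0-p\|^2+50R^2$. If $\|x_0-p\|\le R$, it also satisfies $f(y)-f(p)\le51\varepsilon$.*

*Proof.* Adding a constant to $f$ does not change the queried points, so we assume $f(p)=0$. Define $v_0=x_0$ and $v_k=(\alpha_ky_k-\alpha_{k-1}y_{k-1})/a_k$. Then $y_k$ is a convex combination of $v_1,\dots,v_k$. The initialization and Step 4 give

$$\alpha_kw_k=\alpha_{k-1}y_{k-1}+a_kv_{k-1}. \tag{10}$$

Let $\bar\ell_k$ be the cut $\bar\ell$ at the acceptance of $y_k$, and let $\bar g_k$ be its gradient. By (5) and (10), $v_k=v_{k-1}-\rho^2a_k\bar g_k$. Put $F_0=0$ and

$$F_k=\alpha_kt_k,\qquad D_k=\frac{\|v_k-p\|^2}{2\rho^2},\qquad E_k=\frac{\|y_k-w_k\|^2}{2\tau_k^2}=\frac{\|v_k-v_{k-1}\|^2}{2\rho^2}.$$

Acceptance means that $F_k\ge\alpha_kf(y_k)\ge0$. Since $\alpha_k\bar\ell_k(y_k)=F_k-\nu_k$ and $\bar\ell_k\le f$, we have

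$$a_k\bar\ell_k(v_k)=\alpha_k\bar\ell_k(y_k)-\alpha_{k-1}\bar\ell_k(y_{k-1})\ge F_k-F_{k-1}-\nu_k. \tag{11}$$

On the other hand, $\bar\ell_k(p)\le0$ gives

$$a_k\bar\ell_k(v_k)\le\rho^{-2}\langle v_{k-1}-v_k,v_k-p\rangle=D_{k-1}-D_k-E_k .$$

Combining these and summing, we obtain, for every accepted stage $k$ of any run,

$$F_k+D_k+\sum_{i\le k}E_i\le D_0+\sum_{i\le k}\nu_i. \tag{12}$$

If a point is returned, then $\sum\nu_i\le25N$, and (12) gives the first assertion. If also $\|x_0-p\|\le R$, then $D_0\le N/2$. As $\alpha_{J+K}\ge aK^2/2=N/(2\varepsilon)$, the second assertion follows from (12). □

**Theorem 3.1.** *Suppose that $f$ has a minimizer $p$ with $\|x_0-p\|\le R$, and that $f$ is $(L,d)$-smooth at every point within distance $65R$ of $x_0$. Put $\lambda=\varepsilon\sqrt N/R$. If*

$$\eta(\lambda)\le N\quad\text{and}\quad\big(m(\lambda)+1\big)LR^2\le\varepsilon N^2, \tag{13}$$

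*then Algorithm 3.1 returns, within $2000N$ calls, a point $y$ with $f(y)-f(p)\le51\varepsilon$.*

*Proof.* We keep the notation and normalization of Lemma 3.1, and show that the run does not fail. Note that $\rho\lambda=\varepsilon$ and $\alpha_k\tau_k=\rho a_k$.

**Claim 1.** The function $f$ is $(L,d)$-smooth at every accepted point $y_k$ and, for every stage $k$ that is begun, at $z_k=(\alpha_{k-1}y_{k-1}+a_kp)/\alpha_k$.

When $y_k$ is accepted, we have $\sum_{i<k}\nu_i\le25N$ and $\nu_k\le|\mathcal L|\le2000N$. By (12), $\|v_k-p\|^2\le4051R^2<(64R)^2$. The points in question are convex combinations of $p$ and the $v_i$, so they lie within $65R$ of $x_0$.

**Claim 2.** The sum of the accepted $\nu_k$ is at most $25N$.

By (13), $m(\lambda)\le N$ and $K(m(\lambda)+1)\le3N$. Also $d_0\le2^N\lambda$, since otherwise $\eta(\lambda)\ge N+1$. By (3), $\|g_0\|\le d_0$. Hence $R\|g_0\|/\varepsilon\le2^N\sqrt N$, and so $J\le2N$.

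Next, $a_k^2/\alpha_k\le a_k$ for $k\le J$, and $a_k^2/\alpha_k\le2a$ for $k>J$. Thus

$$L\sum_k\alpha_k\tau_k^2\le3L\rho^2Ka=\frac{3LR^2}{\varepsilon K}\le3N. \tag{14}$$

We apply Lemma 2.2 at each accepted stage. For $k>J$, take $\mu=\lambda$. Over these stages, the terms $m(\mu)+1+2\rho a_k\mu$ sum to at most

$$K(m(\lambda)+1)+\varepsilon aK(K+1)\le5N .$$

For the stage with $a_k=2^{-j}a$, $1\le j\le J$, take $\mu=2^{\lfloor j/2\rfloor}\lambda$. The corresponding sum is at most

$$2\eta(\lambda)+J+2\varepsilon a\sum_{j\ge1}2^{-\lceil j/2\rceil}\le8N .$$

By (14), the remaining terms sum to at most $12N$. This proves the claim.

**Claim 3.** Let $\Phi_k^-$ and $\Phi_k^+$ be the first and last optimal values in stage $k$, and let $\gamma_k=a_{k+1}/a_k$. Then

$$\Phi_k^+-\Phi_{k+1}^-\le5E_k+2\nu_k-\gamma_k(F_k-F_{k-1}). \tag{15}$$

Write $\Phi_k^+=F_k+E_k+B_k$, where $B_k$ is the value of $B$ at acceptance. We have $1\le\gamma_k\le2$, so $\alpha_k\tau_k/\tau_{k+1}=\alpha_{k+1}/\gamma_k\le\alpha_{k+1}$. Every feasible triple of stage $k+1$ satisfies $t'\ge\bar\ell_k(y')$. Hence Lemma 2.1(c) yields

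$$\begin{aligned}\Phi_{k+1}^-&\ge B_k+\nu_k+\min_{y'}\Big\{\alpha_{k+1}\bar\ell_k(y')+\frac{\|y'-w_{k+1}\|^2}{2\tau_{k+1}^2}\Big\}\\&=B_k+\nu_k+\alpha_{k+1}\bar\ell_k(w_{k+1})-\gamma_k^2E_k .\end{aligned}$$

By (10) and (11),

$$\alpha_{k+1}\bar\ell_k(w_{k+1})=\alpha_k\bar\ell_k(y_k)+a_{k+1}\bar\ell_k(v_k)\ge F_k-\nu_k+\gamma_k(F_k-F_{k-1}-\nu_k).$$

These two estimates give (15).

**Claim 4.** There are at most $1940N$ null steps.

Consider any moment in stage $k$. Let $n_0$ be the number of null steps made since the start of the run, and let $\Phi$ be the optimal value with the current cuts. The ratios $\gamma_i$ are nonincreasing, $F_0=0$ and $F_i\ge0$. Summation by parts therefore gives $\sum_{i<k}\gamma_i(F_i-F_{i-1})\ge0$. By Lemma 2.1(d) and (15),

$$\frac{n_0}{10}\le\Phi-\Phi_1^-+5\sum_{i<k}E_i+2\sum_{i<k}\nu_i .$$

Since $f(x_0)\ge0$ and $\rho a_1\|g_0\|\le\sqrt N$, Lemma 2.1(a) gives

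$$\Phi_1^-\ge-N/2+1+\log(\rho a_1).$$

Furthermore, $\alpha_kf(z_k)\le F_{k-1}$, $\|z_k-w_k\|^2/(2\tau_k^2)=D_{k-1}$ and $\varepsilon a_k\le N$. Lemma 2.3 at $z_k$, with (13) and (14), gives

$$\Phi\le F_{k-1}+D_{k-1}+11N+1+\log(\rho a_k).$$

Finally, $\log(a_k/a_1)\le J+K\le5N$. Using (12) and Claim 2, we arrive at

$$\frac{n_0}{10}\le5(25.5N)+50N+11N+0.5N+5N=194N .$$

This proves Claim 4. The number of calls is thus at most $1+1940N+J+K<2000N$. Together with Claim 2, this excludes failure, and Lemma 3.1 completes the proof. □

**Remark 3.1.** The algorithm does not use the numbers $d_k$, and by Lemma 3.1 every returned point is accurate. Moreover, (13) remains true when $N$ increases. Trying $N=1,2,4,\dots$ therefore costs at most $8000N_*$ calls, where $N_*$ is the least solution of (13). This requires only $L$, $R$ and $\varepsilon$.

We return to problem (1). Let $\mathcal E(N)$ be the infimum, over deterministic methods making at most $N$ calls, of the worst-case error $f(x)-\min f$ of the output $x$. The worst case is taken over all families as in Section 1 that satisfy (W), and over all rules for breaking ties. The methods may know $L$, $R$ and $(d_k)$, and may query arbitrary points.

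**Theorem 3.2.** *Let $L\ge0$, $R>0$, $d_0\ge d_1\ge\dots\ge0$ and $N\in\mathbb N$. Then*

$$\mathcal E(10^4N)\le51\,\Delta_N .$$

*If $\mathcal H$ is infinite-dimensional, then also*

$$\mathcal E(N)\ge\Delta_N/51 .$$

*Proof.* **Claim 1.** The upper estimate holds.

If the minimum in (2) is attained at $m=0$, use the projected subgradient method on the ball of radius $R$ about $x_0$. Its error after $N$ calls is at most $Rd_0/\sqrt N$ [14].

Otherwise the minimum is attained at some $m\ge1$, and $\Delta_N>0$. Put $\varepsilon=\Delta_N$ and $\lambda_0=\varepsilon\sqrt N/R$, so that $\lambda_0\ge\max\{d_m,\beta_N\}$. Then $n:=m(\lambda_0)\le m\le N$, and the definition of $\beta_N$ gives

$$\eta(\lambda_0)=\sum_{k<n}\Big\lceil\log_2\frac{d_k}{\lambda_0}\Big\rceil\le n+N\log_29\le5N .$$

Also $(n+1)LR^2\le2mLR^2\le2\varepsilon N^2$. So (13) holds with $5N$ in place of $N$, and Theorem 3.1 applies.

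For the lower estimate, take $x_0=0$. Ties are broken in favor of the smallest index.

**Claim 2.** For $1\le m\le N$,

$$\mathcal E(N)\ge\frac1{24}\min\Big\{\frac{mLR^2}{N^2},\ \frac{Rd_{m-1}}{\sqrt N}\Big\}.$$

We use a smoothed maximum, as in [6], on $m$ orthogonal blocks, as in [7]. Put

$$n=\lfloor N/m\rfloor+1,\qquad b=\frac R{\sqrt{mn}},\qquad \delta=\frac b{3n},\qquad G=\min\{d_{m-1},L\delta\}.$$

For $\xi\in\mathbb R^n$, define

$$\phi(\xi)=G\max\Big\{\sum_{j=1}^n z_j(b-\xi_j-j\delta)-\frac\delta2\|z\|^2:\ z_j\ge0,\ \sum z_j=1\Big\}.$$

This function is convex. Its gradient is $-Gz$, where $z$ is the maximizer, so the gradient has norm at most $G$ and is $L$-Lipschitz. We have $\phi(b,\dots,b)\le0$. If $\xi_n=0$, then $\phi(\xi)\ge G(b-n\delta-\delta/2)\ge Gb/2$.

The maximizer has the form $z_j=\max\{0,(b-\xi_j)/\delta-j-c\}$ for some real $c$. If $\xi_k=\dots=\xi_n=0$, then $z_j=0$ for all $j>k$, since otherwise $z_k\ge z_j+1>1$.

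For orthonormal vectors $e_{i,j}$, put $f_0=0$ and

$$f_i(x)=\phi(\langle x,e_{i,1}\rangle,\dots,\langle x,e_{i,n}\rangle),\qquad 1\le i\le m .$$

At each point there are at most $m$ nonzero gradients, each of norm at most $d_{m-1}$. So (W) holds. The point $b\sum e_{i,j}$ has norm $R$ and minimizes $f$, with value $0$.

The vectors $e_{i,j}$ are chosen during the run, each orthogonal to all points queried so far. At a query $x$, the coordinates of $x$ along vectors not yet chosen will thus be zero. This determines all values $f_i(x)$, and hence the selected index $i$. If $i\ge1$, choose the next vector of block $i$, if one remains. By the property of $z$ above, $\nabla f_i(x)$ is then determined.

Since $mn>N$, some $e_{i,n}$ is still unchosen after $N$ calls. Choose all remaining vectors orthogonal to the output as well. The error is then at least $Gb/2$, and $mn\le2N$ gives the claim.

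**Claim 3.** $\mathcal E(N)\ge\frac38R\beta_N/\sqrt N$.

We adapt the bisection argument of [12] to unequal scales. Fix $1\le n\le N$, and let $x^1,\dots,x^n$ be the coordinates of $x$ along fixed orthonormal vectors. For each $k\le n$, we maintain a function

$$\chi_k(x)=b_k\Big(1+\frac{|x^k-c_k|}{r_k}\Big).$$

Initially, $c_k=0$, $r_k=r:=3R/(8\sqrt n)$ and $b_k=rd_{k-1}$.

At a query $x$, take $k$ with $\chi_k(x)$ largest, and $\sigma\in\{\pm1\}$ with $\sigma(x^k-c_k)\ge0$. Add to the family the affine function

$$u\mapsto b_k\Big(1+\frac{\sigma(u^k-c_k)}{r_k}\Big).$$

Then replace $(c_k,r_k,b_k)$ by $(c_k-2\sigma r_k,\ r_k/4,\ b_k/9)$. Answer the query with the member of the current family that is largest at $x$.

In terms of the old parameters, the new $\chi_k(u)$ is at most $\frac{b_k}9(9+4|u^k-c_k|/r_k)$. So each $\chi_k$ decreases pointwise. Hence no function added later exceeds, at $x$, the function just added, and all answers remain valid.

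Treat the output as query $N+1$, and finally add the zero function. Before this last update, the product of the $b_k$ has been divided by $9^N$. So the value at the output is at least

$$\max_kb_k\ge r\,(9^{-N}d_0\cdots d_{n-1})^{1/n}.$$

Let $p$ be the point in the span of the chosen vectors whose coordinates are the final $c_k$. Then $|p^k|\le8r/3$, so $\|p\|\le R$. After a move of length $2r_k$, the later moves of $c_k$ total at most $2r_k/3$. Thus every added function is nonpositive at $p$, and $\min f=f(p)=0$. Each gradient points along some coordinate $k$ and has norm at most $d_{k-1}$, so (W) holds. Maximizing over $n$ proves the claim.

**Claim 4.** The lower estimate holds.

Put $A_m=mLR^2/N^2$ and $C_m=Rd_m/\sqrt N$, and let $\Delta'=\min_{0\le m\le N}(A_m+C_m)$. We may assume $d_0>0$.

Suppose that $C_m\le A_m$ for some $m\le N$, and take the least such $m$. Then $m\ge1$, and Claim 2 gives $\Delta'\le2\min\{A_m,C_{m-1}\}\le48\,\mathcal E(N)$.

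Otherwise $\Delta'\le2C_N$. Since $d_N\le9\beta_N$, Claim 3 again gives $\Delta'\le48\,\mathcal E(N)$.

In both cases, $\Delta_N\le(48+\frac83)\,\mathcal E(N)$. □

**Remark 3.2.** If $d_m=0$ for some $m\ge1$, then Theorem 3.2 gives accuracy $\varepsilon$ with

$$O\Big(m\log\big(2+d_0R/\varepsilon\big)+\sqrt{mLR^2/\varepsilon}\Big)$$

calls, however large the family is. For example, let $f$ be the largest eigenvalue of a symmetric $n\times n$ matrix $M(x)$, where $x\mapsto\langle M(x)z,z\rangle$ is convex with $L$-Lipschitz gradient for every unit vector $z$. The family is a continuum, yet one can take $m=n(n+1)/2$.

**Corollary 3.1.** *Let $\dim\mathcal H=\infty$, $L=R=1$, $\Lambda=[0,1]^n$, $r>0$ and $q=r/n$. In place of (W), assume that for each $y$ in the same ball the map $i\mapsto\nabla f_i(y)$ has norm at most one in the Hölder space $C^r(\Lambda;\mathcal H)$. (For integer $r$, the derivatives of order $r-1$ are Lipschitz.) Then, up to constants depending on $n$ and $r$, the optimal deterministic error after $N$ calls is*

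$$N^{-(1/2+q)}\ \text{ if } q\le\tfrac12,\qquad N^{-(1+4q)/(2+2q)}\ \text{ if } q\ge\tfrac12 .$$

*Proof.* Divide $\Lambda$ into $j^n$ equal cubes and take a Taylor polynomial on each. The coefficients span a space of dimension $O(j^n)$, and the approximation error is $O(j^{-r})$. So (W) holds with $d_k=C(k+1)^{-q}$. Since $k!\ge(k/e)^k$, we get $\beta_N=O(N^{-q})$. The upper bound follows from Theorem 3.2 on taking $m=\min\{N,\lfloor N^{3/(2+2q)}\rfloor\}$ in (2).

For the lower bound, consider a finite family consisting of $0$ and $f_1,\dots,f_l$, with all gradients bounded by $cl^{-q}$. Choose smooth functions $\zeta_j:\Lambda\to[0,1]$, $1\le j\le l$, with disjoint supports, maximum $1$ and $C^r$ norm $O(l^q)$. For small $c$, the family $\{\sum_j\zeta_j(i)f_j\}_{i\in\Lambda}$ satisfies the hypothesis. It has the same maximum as the finite family. Its calls can be answered at a fixed peak of the selected $\zeta_j$, or at a fixed common zero of all $\zeta_j$, so they give no further information.

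For $q\ge1/2$, apply this to the family of Claim 2, with $m$ as above and $d_{m-1}=cm^{-q}$. For $q<1/2$, apply it to the $N+1$ affine functions of Claim 3, with all $d_k$ equal to $c(N+1)^{-q}$. □

The case $n=r=1$ gives the order $N^{-5/4}$ stated in the abstract.

## 4. Multiple-sets split feasibility problem

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. Let $U_i\subset\mathcal H_1$ $(i\in I_1)$ and $V_j\subset\mathcal H_2$ $(j\in I_2)$ be closed convex sets, where the index sets may be infinite. The MSSFP asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i\in I_1}U_i:\ Ax\in\bigcap_{j\in I_2}V_j\Big\},$$

which we assume to be nonempty.

Let $\operatorname{res}(x)$ be the largest of the numbers $\operatorname{dist}(x,U_i)$ and $\operatorname{dist}(Ax,V_j)$, assumed to be attained. The *correction vectors* at $x$ are $x-P_{U_i}x$ and $A^*(I-P_{V_j})Ax$. A call returns $\operatorname{res}(x)$ and the correction vector $c(x)$ of a set attaining it. For finite families, the selection step of [10] supplies these data.

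Fix $L\ge\max\{1,\|A\|^2\}$ and numbers $\sqrt L\ge\delta_0\ge\delta_1\ge\dots\ge0$. We assume that, for all $x$ and $k$, the correction vectors at $x$ lie within distance $\delta_k\operatorname{res}(x)$ of a subspace of dimension at most $k$. The choice $\delta_k=\sqrt L$ is always valid. For $z>0$, put

$$\mathcal N(z)=\min_{m\ge1}\big\{\sqrt{mL}\,z+\delta_m^2z^2\big\}.$$

Then $2\mathcal N(z)\le\mathcal N(2z)\le4\mathcal N(z)$, and $\mathcal N(z)\ge1$ for $z\ge1/\sqrt L$.

For $\varepsilon>0$, let $f^\varepsilon=\psi\circ\operatorname{res}$, where $\psi(u)=u^2/2$ for $0\le u\le\varepsilon$ and $\psi(u)=\varepsilon u-\varepsilon^2/2$ for $u\ge\varepsilon$. This function is convex and continuous, and its set of minimizers is $\Omega$. A subgradient at $x$ is $\min\{1,\varepsilon/\operatorname{res}(x)\}\,c(x)$, read as $0$ on $\Omega$.

**Algorithm 4.1**

**Initialization:** Take $x_0\in\mathcal H_1\setminus\Omega$, together with $L$ and $(\delta_k)$. Set $Q_1=\mathcal H_1$, $\varepsilon_n=2^{-n}\operatorname{res}(x_0)$ and $n=1$.

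**Iterative Steps:**

**Step 1.** Compute $u_n=P_{Q_n}x_0$, make a call at $u_n$, and set

$$Q_{n+1}=\{v\in Q_n:\ \langle c(u_n),u_n-v\rangle\ge\operatorname{res}(u_n)^2\}.$$

**Step 2.** For $j=0,1,\dots$, run Algorithm 3.1 on $f^{\varepsilon_n}$ from $u_n$, with radius $R_j=2^j\varepsilon_n/\sqrt L$, tolerance $\varepsilon_n^2/102$ and $N=\lceil102^2\mathcal N(R_j/\varepsilon_n)\rceil$. Stop at the first run that returns a point with residual at most $\varepsilon_n$, and call this point $x_n$.

Increase $n$ by one and go to **Step 1**.

**Lemma 4.1.** *Step 2 stops at the latest when $R_j\ge\operatorname{dist}(u_n,\Omega)$.*

*Proof.* Write $\varepsilon=\varepsilon_n$. The correction vectors are the gradients of half the squared distances, and these gradients are $L$-Lipschitz. So, for $h$ orthogonal to the $k$th subspace at $y$,

$$\operatorname{res}(y+h)^2\le\operatorname{res}(y)^2+2\delta_k\operatorname{res}(y)\|h\|+L\|h\|^2 .$$

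The function $u\mapsto\psi(\sqrt u)$ is increasing and concave, with derivative $\frac12\min\{1,\varepsilon/\sqrt u\}$. Hence $f^\varepsilon$ is $(L,d)$-smooth everywhere, with $d_k=\varepsilon\delta_k$.

We check (13), in which now $\lambda=\varepsilon^2\sqrt N/(102R_j)$. Let $m$ attain the minimum in $\mathcal N(R_j/\varepsilon)$. The choice of $N$ gives

$$d_m\le\lambda,\qquad d_0/\lambda\le\sqrt{N/m},\qquad 2mLR_j^2\le\varepsilon^2N^2/102 .$$

Thus $m(\lambda)\le m$, and the second condition in (13) holds. At most $(d_0/\lambda)^2$ integers $i\ge0$ satisfy $2^i\lambda<d_0$. Hence $\eta(\lambda)\le m(d_0/\lambda)^2\le N$.

By Theorem 3.1, the run returns $x$ with $f^\varepsilon(x)\le\varepsilon^2/2$, that is, with $\operatorname{res}(x)\le\varepsilon$. □

**Theorem 4.1.** *Under the assumptions of this section, the iterates of Algorithm 4.1 converge strongly to $\bar x=P_\Omega x_0$. Put $R=\|x_0-\bar x\|$. For $0<\varepsilon\le\operatorname{res}(x_0)$, an iterate with residual at most $\varepsilon$ is obtained within*

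$$C\min_{m\ge1}\Big\{\frac{\sqrt{mL}\,R}{\varepsilon}+\frac{\delta_m^2R^2}{\varepsilon^2}\Big\}$$

*calls, where $C$ is an absolute constant.*

*Proof.* We begin with the usual shrinking projection argument [16]. The sets $Q_n$ are closed, convex and decreasing, and they contain $\Omega$. Hence $\|u_n-x_0\|\le R$, $\|u_n-\bar x\|\le R$ and

$$\|u_l-u_n\|^2\le\|u_l-x_0\|^2-\|u_n-x_0\|^2\quad\text{for } l\ge n .$$

So $\{u_n\}$ converges. From $u_{n+1}\in Q_{n+1}$ we get $\operatorname{res}(u_n)\le\sqrt L\|u_{n+1}-u_n\|\to0$. The limit lies in $\Omega$ and within distance $R$ of $x_0$, so it is $\bar x$.

By Lemma 4.1, the last radius $R^{(n)}$ used in iteration $n$ satisfies

$$R^{(n)}\le\max\{\varepsilon_n/\sqrt L,\ 2\|u_n-\bar x\|\}\to0 .$$

Lemma 3.1 then gives $\|x_n-\bar x\|^2\le\|u_n-\bar x\|^2+50(R^{(n)})^2\to0$.

Since $\operatorname{res}(x_0)\le\sqrt LR$, we also have $R^{(n)}\le2R$. By the doubling inequalities for $\mathcal N$, iteration $n$ costs $O(\mathcal N(R/\varepsilon_n))$ calls, and so do the first $n$ iterations together. Take the first $n$ with $\varepsilon_n\le\varepsilon$. □

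**Remark 4.1.** The bound is always $O(LR^2/\varepsilon^2)$, the order given by plain selection steps. Suppose now that $|I_1|=s$ is finite and that $A$ is compact, with singular values $\sigma_1\ge\sigma_2\ge\dots$. Then one can take $\delta_k=\sqrt L$ for $k<s$ and $\delta_{s+k}=\sigma_{k+1}$ for $k\ge0$. The bound becomes $o(\varepsilon^{-2})$ for any number of sets $V_j$. If $\sigma_k=O(k^{-q})$ with $q>0$, it becomes $O(\varepsilon^{-1-1/(1+4q)})$. We do not claim that Theorem 4.1 is optimal for every sequence $(\delta_k)$, because the hard families of Theorem 3.2 are not built from distance functions.

## 5. Conclusions

For smooth convex constraints satisfying (W) in an infinite-dimensional Hilbert space, formula (2) gives the deterministic complexity of selection up to absolute constants. The speed available to a selection method is governed by the widths of the constraint gradients, even when the family is infinite. For the consistent MSSFP, the resulting rate is compatible with strong convergence to the nearest solution. These results count calls only, and they do not cover general demicontractive operators.
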